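\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\txi}{\tilde{\bm{\xi}}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KFAC}{\texttt{KFAC}}
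\newcommand{\NGD}{\texttt{NGD}}
\newcommand{\SGD}{\texttt{SGD}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{Kronecker-Factored Preconditioning Provably Learns Features\\ That the Exact Natural Gradient Misses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\KFAC{} was designed as a cheap approximation of natural gradient descent (\NGD), yet in experiments it often beats the exact method. We prove that the approximation can be the better learner, by a factor that grows with the dimension. We consider a two-layer network in the mean-field scaling and a single-index target with Gaussian inputs in $\R^d$. One \KFAC{} step and a fit of the output layer learn the target from $O(d)$ samples, whatever the condition number $\kappa$ of the inputs. On a wide quadratic network with the same initialization, every stable run of exact \NGD{} on the hidden layer needs either batches of $\widetilde\Omega(d^2)$ samples or $\kappa^{\Omega(1)}$ steps to improve on the zero predictor. This holds for all step-size and damping schedules, and for every other method that steps in the span of the per-sample gradients. The proof views each neuron as a polynomial in its own output weight, and shows that the tangent kernel can degenerate only polynomially fast, however far the weights move. For general smooth activations with both layers trained, we prove a polynomial lower bound for the natural gradient flow at every constant damping level.
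\end{abstract}

\section{Introduction}

Natural gradient descent \citep{amari98} multiplies the gradient by the inverse Fisher matrix. This is too expensive for large networks, so \KFAC{} \citep{martens15} replaces the Fisher block of each layer by a Kronecker product. One would expect the replacement to be at best as good as the original. However, \citet{benzing22} computed exact natural gradients and found that \KFAC{} outperforms them, even with full batches and separately tuned step sizes and damping.

\citet{zhang25} saw the same ordering in a representation learning experiment, and proposed feature learning as the way to understand Kronecker-factored methods. They proved that anisotropic inputs spoil the features found by \SGD, and that a stylized \KFAC{} repairs them. Their theorems do not cover \NGD, and it is not obvious that anisotropy should hurt it. When the Fisher matrix is invertible, the natural gradient is unaffected by linear changes of the inputs. Moreover, in the settings where the two methods have been compared rigorously, namely linear networks and the kernel regime, the conclusion is that \KFAC{} can \emph{match} \NGD{} \citep{bernacchia18,zhang19,karakida20}. We therefore ask:
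\begin{quote}\centering
\emph{Can \KFAC{} learn a feature that the exact natural gradient misses, however it is tuned?}
\end{quote}
We show that it can. A wide network has many ways to fit a batch, and \NGD{} chooses among them by Euclidean length. A feature of small variance requires long weights, so \NGD{} prefers to fit the labels with irrelevant directions of large variance. \KFAC{} measures the length of a weight by its effect on the pre-activation, and has no such preference.

The difficulty is to show that this persists throughout training. If the neurons ever collapsed onto a few directions, the network would become effectively narrow and \NGD{} could regain its invariance. In the feature-learning regime the weights move far from their initialization, and a lower bound for all schedules must also cover schedules that are designed to cause a collapse.

\paragraph{Contributions.}
\begin{itemize}
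\item For wide quadratic networks, we prove that the smallest eigenvalue of the tangent kernel stays above a constant times $d/T^3$ during \emph{any} $T$ steps in the span of the per-sample gradients (Proposition~\ref{prop:floor}). We deduce that all such methods, including exact \NGD{} with any schedule, need batches of size $\widetilde\Omega(d^2)$ or $\kappa^{\Omega(1)}$ steps, unless the run blows up. With batches of size $O(d)$ and bounded pre-activations, they need $\widetilde\Omega(\sqrt\kappa)$ steps (Section~\ref{sec:span}).
\item For activations such as tanh, softplus and GELU, with both layers trained, we show that the natural gradient flow needs $nt\gtrsim\kappa^{1/4}$, where $n$ is the sample size and $t$ is the training time. The bound is uniform over the damping level and needs no stability assumption (Section~\ref{sec:flow}).
\item We show that one \KFAC{} step, with both Kronecker factors and followed by a head fit, reaches any fixed accuracy from $O(d)$ samples, uniformly in $\kappa$ (Section~\ref{sec:kfac}). To our knowledge, the resulting separation is the first proof that \KFAC{} can outperform the method it approximates.
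\end{itemize}
Related work is discussed further in Appendix~\ref{app:related}.

\paragraph{Notation.} Vectors and matrices are bold. We write $\norm\cdot$, $\norm\cdot_\op$ and $\norm\cdot_F$ for the Euclidean, operator and Frobenius norms, $\odot$ and $\otimes$ for the Hadamard and Kronecker products, and $\dagger$ for the pseudo-inverse. The average over the current batch is $\hE$. The symbols $c$, $C$ and $\lesssim$ hide positive constants, and $\widetilde\Omega$ hides logarithms. For $\mb x\in\R^d$ we put $\tx=(1,\mb x)$.

\section{Exact and Kronecker-Factored Curvature}

We study the two-layer network
\[
f_{\mb a,\mb G}(\mb x)=\frac1m\sum_{j=1}^m a_j\,\sigma(\mb g_j^\top\tx),
\]
with head $\mb a\in\R^m$ and hidden layer $\mb G\in\R^{m\times(d+1)}$, whose rows are $\mb g_j=(b_j,\mb w_j)$. On a batch of $n$ samples the loss is $\widehat{\mathcal L}=\frac12\hE[r^2]$, where $r=y-f_{\mb a,\mb G}(\mb x)$. Let $\bdel(\mb x)=\mb a\odot\sigma'(\mb G\tx)$ be the back-propagated vector, so that $m\nabla_{\mb G}f=\bdel\tx^\top$. The Fisher block of the hidden layer and its two Kronecker factors are
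\[
\mb F=\tfrac1m\hE[\tx\tx^\top\otimes\bdel\bdel^\top],\qquad \mb P=\tfrac1m\hE[\bdel\bdel^\top],\qquad \mb Q=\hE[\tx\tx^\top].
\]
With step size $\eta$ and damping $\lambda$, the two methods add to $\mb G$ the matrix $\mb U$ given by
\begin{align}
\NGD:&\quad \vect(\mb U)=\eta\,(\mb F+\lambda\mb I)^{\dagger}\vect\big(\hE[r\bdel\tx^\top]\big),\label{eq:ngd}\\
\KFAC:&\quad \mb U=\eta\,(\mb P+\lambda\mb I)^{-1}\,\hE[r\bdel\tx^\top]\,\mb Q^{-1}.\label{eq:kfac}
\end{align}
The \emph{tangent kernel} $\mb K\in\R^{n\times n}$ and the \emph{Fisher norm} of a step are defined by
\[
K_{il}=\tfrac1m\,\bdel(\mb x_i)^\top\bdel(\mb x_l)\;\tx_i^\top\tx_l,\qquad \norm{\mb U}_{\rm Fi}^2=\hE\big[(\tfrac1m\bdel^\top\mb U\tx)^2\big].
\]
The Fisher norm is the root-mean-square change of the linearized predictions. For a combination of per-sample gradients $\mb U=\sum_ic_i\bdel(\mb x_i)\tx_i^\top$, we have
\begin{equation}\label{eq:norms}
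\norm{\mb U}_F^2/m=\mb c^\top\mb K\mb c,\qquad\norm{\mb U}_{\rm Fi}^2=\norm{\mb K\mb c}^2/n .
\end{equation}
By the push-through identity, the \NGD{} step \eqref{eq:ngd} is such a combination, with $\mb c=\eta(\mb K+n\lambda\mb I)^\dagger\mb r$ (cf.\ \citealp{ren19}). Our main lower bound uses nothing else about its form.

\begin{definition}[Span run]\label{def:span}
Fix $\mu\in[0,1)$, a head $\mb a$, and batches $B_0,\dots,B_{T-1}$. A \emph{span run} is any sequence
\[
\mb G_{t+1}=\mb G_t+\mu_t(\mb G_t-\mb G_{t-1})+\mb U_t,\qquad \mb U_t=\sum_{i\in B_t}c_{t,i}\,\bdel_t(\mb x_i)\,\tx_i^\top,
\]
where $\mb G_{-1}=\mb G_0$, $|\mu_t|\le\mu$, the vector $\bdel_t$ is computed at $\mb G_t$, and the real numbers $c_{t,i}$ are arbitrary.
\end{definition}

Span runs include \SGD{} on any loss, \NGD{} with arbitrary $\eta_t$ and $\lambda_t\ge0$, the empirical Fisher method, fractional powers of $\mb F$, and conjugate-gradient solutions of \eqref{eq:ngd} started at zero and stopped early. Each may use momentum. The coefficients may even depend on the unknown target. The \KFAC{} step \eqref{eq:kfac} generally leaves the span.

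\section{Feature Learning with Exact and Approximate Curvature}

We use the anisotropic single-index model
\[
\mb x\sim\mathsf N(\mb 0,\Sig),\qquad z=\bm\beta_\star^\top\mb x,\qquad y=\sigma_\star(z)+\text{noise},
\]
where the noise is an independent centered Gaussian of fixed variance. We normalize $\mb 0\prec\Sig\preceq\mb I$ and $\E z^2=1$. The size of a neuron $\mb g=(b,\mb w)$ is measured by its pre-activation: $\norm{\mb g}_{\Sig}^2=\E(\mb g^\top\tx)^2=b^2+\mb w^\top\Sig\mb w$.

\begin{assumption}\label{ass:model}
The link satisfies $\E\sigma_\star(z)=0$, $\E\sigma_\star(z)^2=1$, $\E\sigma_\star(z)^4<\infty$ and $c_\star\triangleq\E[z\sigma_\star(z)]\ne0$. The activation $\sigma$ is real-analytic, and each of its derivatives of order at least two is bounded.
\end{assumption}

\begin{assumption}\label{ass:init}
The width $m$ is even. For $j\le m/2$ we independently draw $a_j,b_j\sim\mathrm{Unif}[-1,1]$ and $\mb w_j\sim\mathsf N(\mb 0,\mb I/d)$, and we set $(a_{j+m/2},\mb g_{j+m/2})=(-a_j,\mb g_j)$. Thus the initial output is zero.
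\end{assumption}

Both assumptions are in force throughout. The excess risk is $\Risk(\mb a,\mb G)=\E(f_{\mb a,\mb G}(\mb x)-\sigma_\star(z))^2$, which equals one for the zero predictor. Our lower bounds use the instance
\begin{equation}\label{eq:hard}
\Sig=\diag(1,\dots,1,1/\kappa),\qquad z=\sqrt\kappa\,x_d,\qquad\kappa\ge1.
\end{equation}
The initialization and the methods are rotation equivariant, so any rotation of \eqref{eq:hard} would serve equally well.

\subsection{Exact Curvature with Arbitrary Schedules}\label{sec:span}

In this subsection $\sigma(h)=h^2$. As in \citet{ba22}, \citet{damian22} and \citet{zhang25}, the head is frozen while the hidden layer is trained, and may be refitted afterwards. Each batch consists of $n$ i.i.d.\ samples from \eqref{eq:hard}. Different batches may be identical, overlapping or fresh. We assume that
\begin{equation}\label{eq:regime}
d\le n\le c\,d^2/\log^2m,\qquad m\ge C\,dT^2\log m,
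\end{equation}
for suitable universal constants. Smaller batches are covered by setting coefficients to zero. Our first result rules out a collapse of the neurons.

\begin{proposition}[Kernel floor]\label{prop:floor}
Under \eqref{eq:regime}, with probability at least $1-3/m$, every span run satisfies $\lambda_{\min}(\mb K_t)\gtrsim d/T^3$ for all $t<T$, where $\mb K_t$ is the tangent kernel at $\mb G_t$ on $B_t$.
\end{proposition}

No restriction is placed on the steps. The reason is that after $t$ steps, neuron $j$ equals $\mb M_t(a_j)\mb g_{0,j}$, where $\mb M_t$ is a matrix polynomial of degree at most $t$ that is shared by all neurons and satisfies $\mb M_t(0)=\mb I$. The optimizer has great freedom in choosing $\mb M_t$. But a polynomial of low degree that equals the identity at zero cannot nearly annihilate a fixed direction on all of $[-1,1]$.

To state the lower bound, we measure the stability of a run in two ways:
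\[
\rho=\max_{t<T}\norm{\mb U_t}_{\rm Fi},\qquad R=\max_{t\le T,\;j\le m}\norm{\mb g_{t,j}}_{\Sig}.
\]

\begin{theorem}[Lower bound for all span runs]\label{thm:span}
Under \eqref{eq:regime}, with probability at least $1-3/m$, every span run and every head $\mb a'\in\R^m$ satisfy both
\begin{align}
\Risk(\mb a',\mb G_T)^{1/2}&\ge1-C\norm{\mb a'}_\infty\,\frac{1+\rho^2\,T^5\,n/d}{\sqrt\kappa},\label{eq:lbA}\\
\Risk(\mb a',\mb G_T)^{1/2}&\ge1-C\norm{\mb a'}_\infty\Big(\frac R{\sqrt\kappa}+\frac{R^3\,T^2}{\kappa}\sqrt{\frac nd+\log m}\,\Big).\label{eq:lbB}
\end{align}
The constant $C$ depends only on $\mu$.
\end{theorem}

Both results are proved in Appendix~\ref{app:span}. We call a run \emph{stable} if $\rho=O(1)$ or $R=O(1)$; the bounds also tolerate polynomial growth of either quantity.

The first condition follows from the usual safeguards. For every damping level, the step \eqref{eq:ngd} has Fisher norm at most $\eta\,(\hE r^2)^{1/2}$. More generally, a step that does not increase the linearized loss has Fisher norm at most $2(\hE r^2)^{1/2}$. So $\rho=O(1)$ holds automatically for full-batch \NGD{} with any damping schedule and a line search that backtracks from $\eta=1$.

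The second condition allows arbitrary step sizes and only asks that the pre-activations stay bounded. For $n=O(d)$ and $m\ge Cd\kappa\log m$, the bound \eqref{eq:lbB} shows that reaching risk $1/2$ with a bounded head takes $T\gtrsim\sqrt\kappa/\log^{1/4}m$ steps. Thus exact curvature does not remove the $\sqrt\kappa$ barrier familiar from first-order methods.

\begin{remark}[Range of batch sizes]
The restriction on $n$ is essential, up to logarithms. Once $n\ge\binom{d+2}2$, the matrices $\tx_i\tx_i^\top$ almost surely span all symmetric matrices. One span step can then multiply the last coordinate of each $\mb g_j$ by $1+a_j\sqrt{\kappa d}$ and change nothing else. This gives typical neurons a component of order one along $z$.
\end{remark}

\subsection{General Activations and Joint Training}\label{sec:flow}

We now let $\sigma$ be Lipschitz and not affine, and train both layers on one batch. Put $\bth=(\mb a,\vect\mb G)/\sqrt m$ and $\mb F(\bth)=\hE[\nabla_{\bth}f\,\nabla_{\bth}f^\top]$. The damped natural gradient flow is
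\begin{equation}\label{eq:flow}
\dot\bth=-(1+\lambda)\,(\mb F(\bth)+\lambda\mb I)^{-1}\nabla_{\bth}\widehat{\mathcal L}.
\end{equation}
It ranges from the undamped natural gradient ($\lambda\to0$) to gradient flow ($\lambda\to\infty$).

\begin{theorem}[Lower bound for the flow]\label{thm:flow}
Fix $k\ge1$. There is a constant $C$, depending only on $k$, $\sigma$ and the noise variance, with the following property. Let $d\le n\le d^k$ and $m\ge Cn\log n$. On the instance \eqref{eq:hard}, with probability $1-o(1)$ as $d\to\infty$, for all $\lambda>0$ and $t\ge0$,
\[
\Risk(\mb a_t,\mb G_t)^{1/2}\ge1-C\,\frac{(1+nt)^2}{\sqrt\kappa}.
\]
If $\lambda\le1$, then also $(\hE r_t^2)^{1/2}\le C(e^{-t}+n\sqrt\lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:flow}. The important case is $\lambda\lesssim1/\kappa$, where the damping is too small to hide the signal direction. For large $\kappa$, the flow then fits the training data quickly while its test risk stays trivial. This agrees with the experiments of \citet{zhang25}, in which several optimizers reduce the training loss without finding the representation.

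\subsection{Stylized \KFAC}\label{sec:kfac}

Let $\mb G_1=\mb G_0+\mb U$, with $\mb U$ given by \eqref{eq:kfac}. Then let $\widehat{\mb a}$ minimize the loss on a second batch of size $n$ over the box $\norm{\mb a'}_\infty\le A$.

\begin{theorem}[Condition-number-free learning]\label{thm:kfac}
Suppose that $\sigma$ is not a polynomial, or that $\sigma(h)=h^2$ and $\sigma_\star$ is a polynomial of degree at most two. Fix $\eta,\lambda,\epsilon>0$. There are constants $A$ and $C$, depending only on these numbers, $\sigma$, $\sigma_\star$ and the noise variance, with the following property. Let $d\ge C$, $n\ge Cd$, $m\ge d$ and $n,m\le e^{\sqrt d}$. Then for every $\Sig$ and $\bm\beta_\star$, with probability at least $1-\epsilon$,
\[
\Risk(\widehat{\mb a},\mb G_1)\le\epsilon,\qquad\norm{\mb U}_{\rm Fi}\le C,\qquad\max_j\norm{\mb g_{1,j}}_{\Sig}\le C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:kfac}. The \KFAC{} run is stable in both senses of Section~\ref{sec:span} and uses a bounded head, so it obeys the restrictions placed on its competitors.

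\begin{corollary}[Separation]\label{cor:sep}
Let $\sigma(h)=h^2$ and $\sigma_\star(z)=z/\sqrt2+(z^2-1)/2$. Fix $\epsilon>0$ and an integer $k\ge1$, and take the instance \eqref{eq:hard} with $\kappa=d^{10k+3}$ and $m=2d^{2k+2}$. For large $d$, with probability at least $1-2\epsilon$:
\begin{enumerate}
\item One \KFAC{} step and a bounded head fit reach risk $\epsilon$ from $O(d)$ samples.
\item Every stable span run with at most $d^k$ steps and batches of size at most $c_kd^2/\log^2d$ has risk at least $1-o(1)$ for every bounded head. This includes exact \NGD{} with any step-size and damping schedule, even if every batch is fresh.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is Theorem~\ref{thm:kfac}. For the second, \eqref{eq:regime} holds, and the error term in \eqref{eq:lbA} or \eqref{eq:lbB} is $O(d^{-1/2})$.
\end{proof}

Likewise, Theorems~\ref{thm:flow} and~\ref{thm:kfac} separate the two methods for every activation of Section~\ref{sec:flow} and every link in Assumption~\ref{ass:model}. With $\kappa=d^{8k+1}$ and $m=2d^{k+1}$, \KFAC{} learns from $O(d)$ samples, whereas the flow \eqref{eq:flow} fails at every damping level with up to $d^k$ samples and time $d^k$.

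\section{Discussion}

\KFAC{} can succeed where \NGD{} fails because it leaves the span of the per-sample gradients. No tuning within that span closes the gap. The curvature matrix in \eqref{eq:kfac} is $\mb Q\otimes\mb P+\lambda\,\mb Q\otimes\mb I$, and in our proof the factor $\mb P$ only rescales the step. The advantage therefore comes from measuring length by $\mb Q\otimes\mb I$. This supports the empirical finding of \citet{benzing22} that \KFAC{} owes its performance to its factored damping.

Our results have limits. They concern test risk, and do not explain the gap in training speed that Benzing also measured. Theorem~\ref{thm:span} needs a quadratic activation, a frozen head and width at least $dT^2\log m$, and it does not cover weight decay. Theorem~\ref{thm:flow} is in continuous time, with one constant damping level shared by both layers. We do not claim that the exponents of $\kappa$ are optimal. A polynomial lower bound for discrete \NGD{} with general activations remains open.

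\appendix

\section{Extended Background and Related Work}\label{app:related}

\paragraph{Layer-wise preconditioning.} \citet{zhang25} separate \KFAC{} from \SGD{} in linear representation learning and in one-step single-index learning. \citet{zhang26} develop activation preconditioning further. \citet{du26} separate an activation-preconditioned Muon from Muon and gradient descent in softmax regression, with population gradients and a known input covariance. The baselines in these separations do not have access to the exact Fisher matrix.

\paragraph{Generalization of exact second-order methods.} \citet{amari21} compare preconditioners in overparameterized linear regression. \citet{kerekes21} show that \NGD{} loses the implicit bias of gradient descent in deep linear models. \citet{arbel23} prove convergence of the Gauss--Newton flow in the mean-field scaling from a nearly optimal head, and study its generalization empirically. Further empirical studies include \citet{buffelli24} and \citet{jiang26}. These works do not give lower bounds that hold for all damping levels, or a separation from \KFAC.

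\paragraph{Techniques.} Lower bounds for learners confined to a span go back at least to \citet{warmuth05}, where the span is fixed. Ours moves with the weights. Polynomial inequalities are the classical tool for lower bounds on quadratic optimization \citep{ny83}. There the variable is an eigenvalue of the Hessian, whereas here it is the output weight of a neuron. Bounds like the first part of Lemma~\ref{lem:batch} are known \citep{sjl19}, and we include a short proof. Appendix~\ref{app:flow} combines the straight output path of \NGD{} \citep{zhang19} with Euler's identity, a standard tool for homogeneous networks \citep{lyu20}. Appendix~\ref{app:kfac} follows the two-stage analyses of \citet{ba22}, \citet{damian22} and \citet{abbe22}. The observation that $\mb Q^{-1}$ corrects the learned direction is due to \citet{zhang25}.

\section{Proofs for Section~\ref{sec:span}}\label{app:span}

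We use the concentration results of Appendix~\ref{app:aux}. Note that \eqref{eq:regime} implies $\log^2m\le cd$ and $n\le m^2$.

\subsection{A Bernstein Inequality Sampled at the Neurons}

Let $\mb D=\diag(3^{-1/2},d^{-1/2},\dots,d^{-1/2})$, so that $\E[\mb g_{0,j}\mb g_{0,j}^\top]=\mb D^2$.

\begin{lemma}\label{lem:bern}
Let $m\ge CdT^2\log m$. With probability at least $1-1/m$, every matrix polynomial $\mb S(a)$ with $d+1$ columns and degree at most $T$ satisfies
\begin{align}
\norm{\mb S'(0)\mb D}_F^2&\le192\,T^3\cdot\frac1m\sum_{j\le m/2}\norm{\mb S(a_j)\mb g_{0,j}}^2,\label{eq:bernA}\\
\norm{\mb S'(0)\mb D}_F&\le20\,T\max_j\norm{\mb S(a_j)\mb g_{0,j}}.\label{eq:bernB}
\end{align}
\end{lemma}

\begin{proof}
Let $L_l$ be the Legendre polynomials. The polynomials $\psi_l=\sqrt{2l+1}\,L_l$ are orthonormal for $a\sim\mathrm{Unif}[-1,1]$. We use the standard facts that $|L_l|\le1$ on $[-1,1]$, that $L_l'(0)=lL_{l-1}(0)$, and that
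\[
\frac1{4l}\le L_{2l}(0)^2=16^{-l}\binom{2l}l^2\le\frac1{2l+1}\qquad(l\ge1).
\]
They give $\psi_l'(0)^2\le3l^2$ and $\psi_{2l}(0)^2\ge1$. Hence
\begin{equation}\label{eq:leg}
\sum_{l\le N}\psi_l(a)^2\le(N+1)^2,\qquad\sum_{l\le2T}\psi_l'(0)^2\le24T^3,\qquad\sum_{l\le T}\psi_l(0)^2\ge T/2 .
\end{equation}

\emph{Sampling.} Put $\bm\psi=(\psi_0,\dots,\psi_{2T})$ and $\mb h_j=\mb D^{-1}\mb g_{0,j}$. The vector $\mb h_j$ is isotropic, and $\E(\mb e^\top\mb h_j)^4\le3$ for unit vectors $\mb e$. By Markov's inequality, $\mathbb P(\norm{\mb h_j}^2>24d)\le1/12$. Cauchy--Schwarz then gives $\E[\mb h_j\mb h_j^\top\mb 1\{\norm{\mb h_j}^2\le24d\}]\succeq\mb I/2$.

The vectors $(\bm\psi(a_j)\otimes\mb h_j)\mb 1\{\norm{\mb h_j}^2\le24d\}$, for $j\le m/2$, are therefore independent, have second moment at least $\mb I/2$, and have squared norm at most $24d(2T+1)^2$. By Lemma~\ref{lem:chernoff}, with probability at least $1-1/(2m)$,
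\[
\frac1m\sum_{j\le m/2}(\bm\psi(a_j)\otimes\mb h_j)(\bm\psi(a_j)\otimes\mb h_j)^\top\succeq\frac18\mb I .
\]
Let $\mb S$ have degree at most $2T$, and write $\mb S(a)\mb D=\sum_l\psi_l(a)\mb C_l$. Applying the last display to each row gives
\[
\frac1m\sum_{j\le m/2}\norm{\mb S(a_j)\mb g_{0,j}}^2\ge\frac18\sum_l\norm{\mb C_l}_F^2 .
\]
By Cauchy--Schwarz and \eqref{eq:leg}, $\norm{\mb S'(0)\mb D}_F^2\le24T^3\sum_l\norm{\mb C_l}_F^2$. This proves \eqref{eq:bernA}, even for degree $2T$.

\emph{Localization.} Let $\chi(a)=\sum_{l\le T}\psi_l(0)\psi_l(a)/\sum_{l\le T}\psi_l(0)^2$. This polynomial is even and has $\chi(0)=1$. By \eqref{eq:leg}, $\E\chi^2\le2/T$, and $\chi^2\le(T+1)^2\,\E\chi^2$ on $[-1,1]$. The scalar Chernoff bound gives $\sum_{j\le m/2}\chi(a_j)^2\le m\,\E\chi^2\le2m/T$, except with probability $\exp(-m/(6(T+1)^2))\le1/(2m)$.

If $\mb S$ has degree at most $T$, then $\chi\mb S$ has degree at most $2T$, and $(\chi\mb S)'(0)=\mb S'(0)$. Applying \eqref{eq:bernA} to $\chi\mb S$ gives $\norm{\mb S'(0)\mb D}_F^2\le384\,T^2\max_j\norm{\mb S(a_j)\mb g_{0,j}}^2$, which implies \eqref{eq:bernB}.
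\end{proof}

\subsection{Two Properties of a Batch}

Write $\mb x_i=(\mb u_i,z_i/\sqrt\kappa)$, where $(\mb u_i,z_i)$ is a standard Gaussian vector in $\R^{d-1}\times\R$.

\begin{lemma}\label{lem:batch}
Under \eqref{eq:regime}, with probability at least $1-m^{-2}$, for all $\mb c\in\R^n$ and $\mb g\in\R^{d+1}$,
\[
\Big\lVert\sum_ic_i\mb u_i\mb u_i^\top\Big\rVert_F\gtrsim d\,\norm{\mb c},\qquad
\Big|\sum_ic_iz_i\,\tx_i^\top\mb g\Big|\lesssim\sqrt{n+d\log m}\;\norm{\mb c}\,\norm{\mb g}_{\Sig}.
\]
\end{lemma}

\begin{proof}
Each event used below fails with probability at most $m^{-3}$, by Lemma~\ref{lem:gauss} and a union bound.

Let $\mb p_i$ and $\mb q_i$ be two disjoint blocks of $\lfloor(d-1)/2\rfloor$ coordinates of $\mb u_i$. Let $\bm\Gamma$ be the Gram matrix of the $\mb p_i$, and let $\bm\Lambda_l=\diag(q_{1l},\dots,q_{nl})$. Then
\[
\Big\lVert\sum_ic_i\mb u_i\mb u_i^\top\Big\rVert_F^2\ge\Big\lVert\sum_ic_i\mb p_i\mb q_i^\top\Big\rVert_F^2=\mb c^\top\Big(\sum_l\bm\Lambda_l\bm\Gamma\bm\Lambda_l\Big)\mb c .
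\]
Condition on all $\mb p_i$ and $|q_{il}|$. We may assume that $\norm{\mb p_i}^2,\norm{\mb q_i}^2\ge d/8$, that $q_{il}^2\lesssim\log m$, and that $\norm{\bm\Gamma}_\op\lesssim n$. The signs of the $q_{il}$ remain independent and uniform. So the matrices $\bm\Lambda_l\bm\Gamma\bm\Lambda_l$ are independent and positive semidefinite, with norm $O(n\log m)$. Their sum has mean $\diag(\norm{\mb p_i}^2\norm{\mb q_i}^2)\succeq(d^2/64)\mb I$. By Lemma~\ref{lem:chernoff}, the sum is at least $(d^2/128)\mb I$, except with probability $n\exp(-c'd^2/(n\log m))\le m^{-3}$. This proves the first claim.

For the second claim, write $\mb g=(b,\mb w)$. Then $\tx_i^\top\mb g$ is the inner product of $(1,\mb u_i,z_i)$ with $(b,\Sig^{1/2}\mb w)$, a vector of norm $\norm{\mb g}_{\Sig}$. It suffices to bound the operator norm of the matrix with rows $z_i(1,\mb u_i,z_i)$. Its first column has norm $\norm{\mb z}\lesssim\sqrt n$. Its last column has norm $\norm{\mb z}_4^2\lesssim\sqrt n+\log m$. Conditionally on $\mb z$, its middle block has norm $O(\norm{\mb z}+\norm{\mb z}_\infty\sqrt d)$. Since $\norm{\mb z}_\infty\lesssim\sqrt{\log m}$, the claim follows.
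\end{proof}

\subsection{Proofs of Proposition~\ref{prop:floor} and Theorem~\ref{thm:span}}

We work on the event that Lemma~\ref{lem:bern} holds, that Lemma~\ref{lem:batch} holds for each of the $T\le m$ batches, and that $\max_j\norm{\mb w_{0,j}}\le2$. It has probability at least $1-3/m$ and does not depend on the run. The rest of the argument is deterministic.

\paragraph{Neurons are polynomials in their output weights.} For coefficients $\mb c$ on the batch $B_t$, put $\mb A_t(\mb c)=\sum_ic_i\tx_i\tx_i^\top$. Since $\sigma'(h)=2h$, row $j$ of $\sum_ic_i\bdel_t(\mb x_i)\tx_i^\top$ is $2a_j\mb A_t(\mb c)\mb g_{t,j}$. By induction, $\mb g_{t,j}=\mb M_t(a_j)\mb g_{0,j}$, where $\mb M_{-1}=\mb M_0=\mb I$ and
\[
\mb M_{t+1}(a)=\mb M_t(a)+\mu_t\big(\mb M_t(a)-\mb M_{t-1}(a)\big)+2a\,\mb A_t(\mb c_t)\mb M_t(a).
\]
The polynomial $\mb M_t$ has degree at most $t$, and $\mb M_t(0)=\mb I$. Its coefficients depend on the initialization, which is harmless because Lemma~\ref{lem:bern} holds for all polynomials at once.

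Let $\bm\Pi$ be the coordinate projection with $\bm\Pi\tx_i=\mb u_i$. For $t<T$ and any $\mb c$, define
\[
\mb S_{t,\mb c}(a)=2a\,\bm\Pi\mb A_t(\mb c)\mb M_t(a).
\]
It has degree at most $T$. Its derivative at zero is $2\bm\Pi\mb A_t(\mb c)$, whatever the earlier steps were. By Lemma~\ref{lem:batch},
\begin{equation}\label{eq:deriv}
\norm{\mb S_{t,\mb c}'(0)\mb D}_F\ge\frac2{\sqrt d}\Big\lVert\sum_ic_i\mb u_i\mb u_i^\top\Big\rVert_F\gtrsim\sqrt d\,\norm{\mb c}.
\end{equation}

\paragraph{The kernel floor.} By \eqref{eq:norms}, \eqref{eq:bernA} and \eqref{eq:deriv},
\[
\mb c^\top\mb K_t\mb c\ge\frac1m\sum_j\norm{\mb S_{t,\mb c}(a_j)\mb g_{0,j}}^2\gtrsim\frac d{T^3}\norm{\mb c}^2 .
\]
This proves Proposition~\ref{prop:floor}.

\paragraph{From weights to risk.} For $\mb g=(b,\mb w)$, let $s(\mb g)=w_d/\sqrt\kappa$ be the coefficient of $z$ in the pre-activation. Write $\mb g_{T,j}^\top\tx=h_j+s_jz$, where $s_j=s(\mb g_{T,j})$ and $h_j$ is independent of $z$. Both $\norm{h_j}_{L^2}$ and $|s_j|$ are at most $\norm{\mb g_{T,j}}_{\Sig}$. Hence
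\[
\norm{(h_j+s_jz)^2-h_j^2}_{L^2}\le2|s_j|\norm{h_j}_{L^2}+\sqrt3s_j^2\le4|s_j|\norm{\mb g_{T,j}}_{\Sig}.
\]
The predictor $\frac1m\sum_ja_j'h_j^2$ is independent of $z$, so its excess risk is at least one. By the triangle inequality,
\begin{equation}\label{eq:risk}
\Risk(\mb a',\mb G_T)^{1/2}\ge1-\frac{4\norm{\mb a'}_\infty}m\sum_j|s_j|\,\norm{\mb g_{T,j}}_{\Sig}.
\end{equation}
Also, unrolling the momentum gives
\begin{equation}\label{eq:unroll}
\mb G_T=\mb G_0+\sum_{t<T}\gamma_t\mb U_t\qquad\text{with scalars }|\gamma_t|\le(1-\mu)^{-1}.
\end{equation}

\paragraph{Proof of \eqref{eq:lbA}.} By \eqref{eq:norms} and the kernel floor,
\[
\frac{\norm{\mb U_t}_F^2}m=\mb c_t^\top\mb K_t\mb c_t\le\frac{\norm{\mb K_t\mb c_t}^2}{\lambda_{\min}(\mb K_t)}\lesssim\frac{n\rho^2T^3}d .
\]
So \eqref{eq:unroll} gives $\norm{\mb G_T}_F^2/m\lesssim1+\rho^2T^5n/d$. Since $|s_j|\norm{\mb g_{T,j}}_{\Sig}\le\norm{\mb g_{T,j}}^2/\sqrt\kappa$, the claim follows from \eqref{eq:risk}.

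\paragraph{Proof of \eqref{eq:lbB}.} By Definition~\ref{def:span}, row $j$ of $\mb U_t$ equals $(\mb g_{t+1,j}-\mb g_{t,j})-\mu_t(\mb g_{t,j}-\mb g_{t-1,j})$. Its $\Sig$-norm is therefore at most $4R$. Its image under $\bm\Pi$ is $\mb S_{t,\mb c_t}(a_j)\mb g_{0,j}$, which thus has Euclidean norm at most $4R$. By \eqref{eq:bernB} and \eqref{eq:deriv},
\[
\norm{\mb c_t}\lesssim RT/\sqrt d .
\]
The last coordinate of $\tx_i$ is $z_i/\sqrt\kappa$. So the coefficient of $z$ in row $j$ of $\mb U_t$ satisfies
\[
\big|s\big(2a_j\mb A_t(\mb c_t)\mb g_{t,j}\big)\big|=\frac{2|a_j|}\kappa\Big|\sum_ic_{t,i}z_i\,\tx_i^\top\mb g_{t,j}\Big|\lesssim\frac{R^2T}\kappa\sqrt{\frac nd+\log m},
\]
by Lemma~\ref{lem:batch}. Summing with \eqref{eq:unroll} gives $|s_j|\lesssim\kappa^{-1/2}+R^2T^2\kappa^{-1}\sqrt{n/d+\log m}$. Inserting this into \eqref{eq:risk} completes the proof. \qed

\section{Proofs for Section~\ref{sec:flow}}\label{app:flow}

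Let $\bm\phi(\bth)=(f_{\mb a,\mb G}(\mb x_i))_{i\le n}/\sqrt n$, with Jacobian $\mb J$. In this appendix, put $\mb y=(y_i)_{i\le n}/\sqrt n$ and $\mb r=\mb y-\bm\phi$. Then \eqref{eq:flow} is the flow
\begin{equation}\label{eq:flow2}
\dot\bth=\mb J^\top(\mb J\mb J^\top+\lambda\mb I)^{-1}\mb r
\end{equation}
sped up by the factor $1+\lambda$. Along \eqref{eq:flow} we have $\mb J^\top\mb r=(\mb J^\top\mb J+\lambda\mb I)\dot\bth/(1+\lambda)$, so
\begin{equation}\label{eq:energy}
\frac d{dt}\frac12\norm{\mb r}^2\le-\frac\lambda{1+\lambda}\norm{\dot\bth}^2 .
\end{equation}
In particular, the flow exists for all time. Write $\bth=(\bth_1,\bth_2)$, where $\bth_1=\mb a/\sqrt m$. Since $\bm\phi$ is linear in $\bth_1$, we have $\bm\phi=\mb J(\bth_1,\mb 0)$. This lets us bound the speed at all times using the kernel near the initialization only.

\begin{lemma}\label{lem:speed}
Let $\gamma\in(0,1]$, and suppose that $\mb J\mb J^\top\succeq\gamma^2\mb I$ within distance $\gamma$ of $\bth(0)$. Put $B=\max(\norm{\mb y},1)/\gamma$. Then for all $\lambda>0$ and $t\ge0$, the flow \eqref{eq:flow2} satisfies
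\[
\norm{\dot\bth}\le5B/\gamma,\qquad\norm{\mb r}\le e^{-t}\norm{\mb y}+5\sqrt\lambda\,B/\gamma .
\]
\end{lemma}

\begin{proof}
Let $\mb c=(\mb J\mb J^\top+\lambda\mb I)^{-1}\mb r$ and $\mb v=\sqrt\lambda\,\mb c$, and put $N=\mb c^\top\mb r=\norm{\dot\bth}^2+\norm{\mb v}^2$. Define
\[
s=1-e^{-t},\qquad\bze=(s\mb y-\bm\phi)/\sqrt\lambda,\qquad H=(1-s)\norm{\bth_1}^2+\norm\bze^2 .
\]
The initial output is zero, so $\bze(0)=\mb 0$. From $\dot{\bm\phi}=\mb r-\sqrt\lambda\,\mb v$ we get $\dot\bze=\mb v-\bze$. Moreover,
\[
s\mb r=(1-s)\bm\phi+\sqrt\lambda\,\bze=(1-s)\mb J(\bth_1,\mb 0)+\sqrt\lambda\,\bze .
\]
Taking the inner product with $\mb c$ gives $sN=(1-s)\dot\bth_1^\top\bth_1+\mb v^\top\bze$. By Cauchy--Schwarz,
\begin{equation}\label{eq:N}
s^2N\le(1-s)^2\norm{\bth_1}^2+\norm\bze^2\le H .
\end{equation}
Using the identity for $sN$ and then the first inequality in \eqref{eq:N}, we get for $t>0$
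\[
\dot H=-(1-s)\norm{\bth_1}^2-2\norm\bze^2+2sN\le\frac{2(1-s)}sH=\frac{2\dot s}sH .
\]
So $H/s^2$ is non-increasing.

While the flow stays within distance $\gamma$ of $\bth(0)$, we have $N\le\norm{\mb r}^2/\gamma^2\le B^2$. It therefore stays there until $t_0=\gamma/B\le1$. On $[0,t_0]$ we get $\norm\bze\le Bt_0\le1$ and $\norm{\bth_1}\le2$. Hence $H(t_0)\le5$, and also $s(t_0)\ge t_0/2$. For $t\ge t_0$, it follows that $\sqrt N\le\sqrt H/s\le5B/\gamma$ and $\norm\bze\le\sqrt H\le5B/\gamma$. Both claims follow, since $\mb r=(1-s)\mb y+\sqrt\lambda\,\bze$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $\tau_i=\norm{\mb x_i}/\sqrt d$, and let $\varrho_{il}$ be the cosine of the angle between $\mb x_i$ and $\mb x_l$. With probability $1-o(1)$, we have $\max_i|\tau_i-1|=o(1)$, $\max_{i\ne l}|\varrho_{il}|\le d^{-1/3}$ and $\norm{\mb y},\norm{\bth(0)}\lesssim1$, and the matrix with rows $\tx_i$ has operator norm $O(\sqrt n)$.

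\emph{The initial kernel.} Let $\bm\Phi(\mb G)\in\R^{n\times m}$ have entries $\sigma(\mb g_j^\top\tx_i)$. The head block of $\mb J$ is $\bm\Phi/\sqrt{mn}$. Let $\alpha_p(b,\tau)$ be the $p$th coefficient of $u\mapsto\sigma(b+\tau u)$ in the orthonormal Hermite basis. It is continuous in $(b,\tau)$. Conditionally on the data, a column $\bm\Phi_j$ at initialization satisfies
\[
\E[\bm\Phi_j\bm\Phi_j^\top]_{il}=\sum_{p\ge0}\E_b[\alpha_p(b,\tau_i)\alpha_p(b,\tau_l)]\,\varrho_{il}^p .
\]
Each term is a positive semidefinite matrix by the Schur product theorem. Since $\sigma$ is not a polynomial, we can fix $p\ge3k+1$ with $\E_b\alpha_p(b,1)^2>0$. By Gershgorin's theorem, $(\varrho_{il}^p)\succeq(1-nd^{-p/3})\mb I\succeq\mb I/2$. Hence $\E[\bm\Phi_j\bm\Phi_j^\top]\succeq\frac12\min_i\E_b\alpha_p(b,\tau_i)^2\,\mb I\succeq c\mb I$.

We have $\norm{\bm\Phi_j}^2\lesssim n(1+\norm{\mb w_j}^2)$. Discarding the event $\norm{\mb w_j}>2$ changes the second moment by $O(ne^{-cd})=o(1)$. Lemma~\ref{lem:chernoff} and $m\ge Cn\log n$ then give $\bm\Phi\bm\Phi^\top\succeq cm\mb I$ with probability $1-o(1)$. Since $\sigma$ is Lipschitz, $\norm{\bm\Phi(\mb G)-\bm\Phi(\mb G_0)}_F/\sqrt{mn}\lesssim\norm{\bth-\bth(0)}$. So Lemma~\ref{lem:speed} applies with $\gamma=c/\sqrt n$, and $B/\gamma\lesssim n$.

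\emph{Conclusion.} For $\lambda\le1$, the lemma gives the residual bound and $\norm{\bth(t)-\bth(0)}\lesssim nt$. For $\lambda\ge1$, \eqref{eq:energy} gives $\norm{\bth(t)-\bth(0)}\le\norm{\mb y}\sqrt t$. In both cases $\norm{\bth(t)}\lesssim1+nt$. Setting $x_d=0$ in the network yields a predictor that is independent of $z$, and so has excess risk at least one. This changes the network in $L^2$ by at most
\[
\frac{\norm{\sigma'}_\infty}{m\sqrt\kappa}\sum_j|a_j|\,|w_{j,d}|\lesssim\frac{\norm{\bth(t)}^2}{\sqrt\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:kfac}}\label{app:kfac}

Here $o_P(1)$ denotes a term that tends to zero in probability as $\min(d,n/d)\to\infty$, uniformly in $\Sig$, $\bm\beta_\star$ and the admissible $m$.

Write $\mb x=\Sig^{1/2}\bm\xi$ and $\txi=(1,\bm\xi)$. Let $\mb V_t=\mb G_t\diag(1,\Sig^{1/2})$, whose rows have Euclidean norms $\norm{\mb g_{t,j}}_{\Sig}$. Let $\mb e=(0,\Sig^{1/2}\bm\beta_\star)$, the unit vector with $z=\mb e^\top\txi$. The initial residual is $y$, so \eqref{eq:kfac} becomes
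\[
\mb V_1=\mb V_0+\eta(\mb P+\lambda\mb I)^{-1}\mb Y\widetilde{\mb Q}^{-1},\qquad\mb Y=\hE[y\bdel\txi^\top],\qquad\widetilde{\mb Q}=\hE[\txi\txi^\top].
\]
Put $\tau^2=\tr\Sig/d\in[0,1]$. Define $\sigma_\tau(h)=\E\,\sigma(h+\tau Z)$ for $Z\sim\mathsf N(0,1)$, and $p_j=a_j\sigma_\tau'(b_j)$.

\paragraph{Step 1: the update has nearly rank one.} We claim that
\begin{equation}\label{eq:rankone}
\norm{\widetilde{\mb Q}-\mb I}_\op=o_P(1),\qquad\frac{\norm{\mb Y-c_\star\mb p\mb e^\top}_F}{\sqrt m}=o_P(1),\qquad\Big\lVert\mb P-\frac{\mb p\mb p^\top}m\Big\rVert_F=o_P(1).
\end{equation}
The first claim is standard covariance concentration. For the others, let $\mb v_j=(0,\Sig^{1/2}\mb w_j)$. Since $\Sig\preceq\mb I$, for distinct $j,l\le m/2$,
\begin{equation}\label{eq:var}
\E(\mb v_j^\top\mb e)^2\le1/d,\qquad\E(\mb v_j^\top\mb v_l)^2\le1/d,\qquad\E(\norm{\mb v_j}^2-\tau^2)^2\le2/d .
\end{equation}

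Row $j$ of $\mb Y$ differs from its mean given the initialization by a vector whose expected squared norm is at most $\E[y^2\delta_j^2\norm\txi^2]/n\lesssim d/n$. That mean is $a_j\E[\sigma_\star(z)\sigma'(b_j+\mb v_j^\top\txi)\txi]$. Replace $\mb v_j$ by its component $\mb v_j^\perp$ orthogonal to $\mb e$. By Bessel's inequality and the bound on $\sigma''$, this changes the mean by $O(|\mb v_j^\top\mb e|)$. After the replacement, independence and $\E\sigma_\star(z)=0$ show that the mean is $c_\star a_j\sigma'_{\norm{\mb v_j^\perp}}(b_j)\mb e$. As $\sigma_\tau'$ is Lipschitz in $\tau$, \eqref{eq:var} gives the second claim.

For the third claim, the squared norm equals $m^{-2}\sum_{j,l}(\hE[\delta_j\delta_l]-p_jp_l)^2$. Each term has bounded expectation, and sampling contributes $O(1/n)$ to it. Apart from $2m$ terms, the neurons $j$ and $l$ are independent. Given such neurons, $(\mb v_j^\top\txi,\mb v_l^\top\txi)$ is Gaussian, and by \eqref{eq:var} its covariance is $\tau^2\mb I_2+o_P(1)$. So the conditional mean of $\delta_j\delta_l$ is $p_jp_l+o_P(1)$. Its moments are uniformly bounded, so the convergence also holds in mean square. This proves \eqref{eq:rankone}.

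Since $(\mb p\mb p^\top/m+\lambda\mb I)^{-1}\mb p=\mb p/(\lambda+\norm{\mb p}^2/m)$, we obtain
\begin{equation}\label{eq:update}
\mb V_1=\mb V_0+\alpha_\tau\mb p\mb e^\top+\bm\Delta,\qquad\alpha_\tau=\frac{\eta c_\star}{\lambda+\E p_1^2}\ne0,\qquad\frac{\norm{\bm\Delta}_F}{\sqrt m}=o_P(1).
\end{equation}

\paragraph{Step 2: stability.} By Lemma~\ref{lem:gauss} and $d\le n,m\le e^{\sqrt d}$, with probability $1-o(1)$ we have
\[
\max_j\norm{\mb w_j}\le2,\qquad\max_j\hE(\mb w_j^\top\mb x)^4\lesssim1,\qquad\max_i\norm{\mb x_i}^2\lesssim d,\qquad\norm{[\mb w_1\cdots\mb w_m]}_\op^2\lesssim m/d .
\]
For the second bound, condition on $\mb w_j$ and use that a standard Gaussian vector in $\R^n$ has $\ell_4$ norm at most $4n^{1/4}$, except with probability $e^{-2\sqrt n}$. Also $\hE y^4\lesssim1$ by the law of large numbers.

Since $\sigma'$ grows at most linearly, $m|P_{jl}|\lesssim1$ for all $j,l$, and every row of $\mb Y$ satisfies $\norm{\mb Y_j}^2\le\norm{\widetilde{\mb Q}}_\op\hE[y^2\delta_j^2]\lesssim1$. The matrix $\mb Z=(\mb P+\lambda\mb I)^{-1}\mb Y$ satisfies $\lambda\mb Z=\mb Y-\mb P\mb Z$ and $\norm{\mb Z}_F\le\norm{\mb Y}_F/\lambda$. Hence each of its rows has norm $O(1+\norm{\mb Z}_F/\sqrt m)=O(1)$. This gives $\max_j\norm{\mb g_{1,j}}_{\Sig}\lesssim1$. The last two bounds in the display give $\max_i\norm{\bdel(\mb x_i)}^2\lesssim m$, so
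\[
\norm{\mb U}_{\rm Fi}^2\lesssim\hE\norm{\mb U\tx}^2/m\le\norm{\widetilde{\mb Q}}_\op\norm{\mb V_1-\mb V_0}_F^2/m\lesssim1 .
\]

\paragraph{Step 3: a good bounded head exists.} Define
\[
\varphi_\tau(a,b;z)=\sigma_\tau\big(b+\alpha_\tau a\,\sigma_\tau'(b)\,z\big).
\]
We show that $\sigma_\star$ lies in the $L^2$ closure of the functions $\E_{a,b}[\omega(a,b)\varphi_\tau(a,b;\cdot)]$ with $\omega$ bounded. Suppose that $g\in L^2(\mathsf N(0,1))$ is orthogonal to all of them. Then $\E_z[g(z)\varphi_\tau(a,b;z)]=0$ on $[-1,1]^2$. Differentiating $k$ times in $a$ at $a=0$ gives
\[
\big(\alpha_\tau\sigma_\tau'(b)\big)^k\,\sigma_\tau^{(k)}(b)\;\E[g(z)z^k]=0\qquad\text{for all }b\in[-1,1].
\]
The function $\sigma_\tau$ is real-analytic. Gaussian convolution is injective on functions of polynomial growth, so $\sigma_\tau^{(k)}\equiv0$ only if $\sigma^{(k)}\equiv0$. If $\sigma$ is not a polynomial, it follows that $g$ is orthogonal to all polynomials, so $g=0$. If $\sigma(h)=h^2$, then $g$ is orthogonal to all polynomials of degree at most two. In both cases $g\perp\sigma_\star$, as required.

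For fixed $\omega$, the approximation error is continuous in $\tau$. By compactness of $[0,1]$, there is a constant $A$ such that for every $\tau$, some $\omega_\tau$ with $|\omega_\tau|\le A$ has $L^2$ error at most $\sqrt\epsilon/2$.

Set $a_j'=\omega_\tau(a_j,b_j)$. We pass from $f_{\mb a',\mb G_1}$ to $\E_{a,b}[\omega_\tau\varphi_\tau]$ by three replacements, and bound the $L^2$ cost of each.
\begin{itemize}
\item Drop $\bm\Delta$ in \eqref{eq:update}. The rows are bounded by Step 2 and $\sigma'$ grows at most linearly, so the cost is $O(A\norm{\bm\Delta}_F/\sqrt m)$.
\item Replace the average over neurons by its expectation, which is $\E_{a,b}[\omega_\tau\,\sigma_{\norm{\mb x}/\sqrt d}(b+\alpha_\tau a\sigma_\tau'(b)z)]$. Each half of the neurons is an i.i.d.\ sample, so the expected cost is $O(A/\sqrt m)$.
\item Replace $\sigma_{\norm{\mb x}/\sqrt d}$ by $\sigma_\tau$. The derivative $\partial\sigma_\tau/\partial(\tau^2)=\sigma_\tau''/2$ is bounded, and $\norm{\mb x}^2/d$ has mean $\tau^2$ and variance at most $2/d$. So the cost is $O(A/\sqrt d)$.
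\end{itemize}
Therefore $\Risk(\mb a',\mb G_1)\le\epsilon/4+o_P(1)$.

\paragraph{Step 4: fitting the head.} Condition on $\mb G_1$ and let $\mb q=(\sigma(\mb G_1\tx)/\sqrt m,\,y)$. By Step 2, $\E\norm{\mb q}^4\lesssim1$. On the second batch, we thus have $\E\norm{\hE\mb q\mb q^\top-\E\mb q\mb q^\top}_F^2\lesssim1/n$. The empirical and population squared errors of a head $\mb a''$ are the quadratic forms of these two matrices at $(\mb a''/\sqrt m,-1)$. On the box, this vector has squared norm at most $1+A^2$. So the two errors differ by $o_P(1)$ uniformly on the box, and
\[
\Risk(\widehat{\mb a},\mb G_1)\le\Risk(\mb a',\mb G_1)+o_P(1)\le\epsilon/4+o_P(1).
\]
Taking $C$ large enough completes the proof. \qed

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Matrix Chernoff bound, \citealp{tropp12}]\label{lem:chernoff}
Let $\mb X_l$ be independent positive semidefinite $N\times N$ matrices with $\norm{\mb X_l}_\op\le L$ and $\sum_l\E\mb X_l\succeq\nu\mb I$. Then $\sum_l\mb X_l\succeq(\nu/2)\mb I$ with probability at least $1-Ne^{-\nu/(8L)}$.
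\end{lemma}

\begin{lemma}[Gaussian concentration and Chevet's inequality; see \citealp{vershynin18}]\label{lem:gauss}
An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. If $\mb N$ has i.i.d.\ standard Gaussian entries and $k$ columns, and $\mb B$ is a fixed matrix, then $\norm{\mb B\mb N}_\op\le\norm{\mb B}_F+\norm{\mb B}_\op(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\end{document}
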